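# Balanced K-SAT and biased random K-SAT with irregular degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how much can be gained in biased and balanced random $K$-SAT by choosing the degree distribution. Let $K$ be large and let a fraction $0<p\le 1/2$ of the literals be negated. The largest clause density at which some degree distribution gives satisfiable formulas has order $p^{1-K}$, and this order is reached in linear time. For fixed $p<1/2$ it exceeds the thresholds on regular and Poisson graphs by a factor of order at least $K/\ln K$. At $p=1/2$, unit clause propagation with limited backtracking reaches density $(3/\pi^2-o_K(1))2^K$ on a harmonic degree distribution. If at most a fraction $\varepsilon\ge(\ln K)^2/K$ of the variables have less than half the mean degree, the best order is $\varepsilon p^{1-K}$. This last law holds for satisfiability when $p$ is bounded away from $1/2$, and for algorithms that reveal and set variables sequentially for all $p$.

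---

A random $K$-SAT formula has $M=\alpha N$ clauses on $N$ variables. In the uniform model the degrees of the variables are Poisson, and for large $K$ solutions exist up to $\alpha\sim 2^K\ln2$ [1, 2]. Algorithms stop much earlier. Unit clause propagation works up to order $2^K/K$ [3, 4], the algorithm of Coja-Oghlan [5] reaches $2^K\ln K/K$ asymptotically, and low degree polynomial algorithms fail beyond a constant multiple of that density [6].

Sumedha, Krishnamurthy and Sahoo [7] asked how the threshold depends on the signs and degrees of the variables. They treated biased $K$-SAT, in which literals are negated independently with probability $p$, and balanced $K$-SAT, in which each variable has a prescribed share of negated occurrences. From recursions on regular trees and simulations on regular and Poisson graphs, they concluded that equalising the degrees makes the problem easier. For biased 2-SAT, regular degrees are indeed optimal, by the criterion of Cooper, Frieze and Sorkin [8]. Larsson and Markström [9] later showed that the biased Poisson threshold has order $p^{1-K}$ as $p\to0$ at fixed $K$, with constants depending on $K$. For fixed $p<1/2$ and large $K$, their first moment bound has order $p^{1-K}\ln K/K$. Work on power law degrees has shown that irregularity can destroy satisfiability [10].

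In this paper we show that, for large $K$, irregularity can also help by an unbounded factor, and we find the best possible order. We construct a degree distribution whose formulas are solved in linear time at a density of order $p^{1-K}$. No degree distribution gives satisfiable formulas at a larger order. For fixed $p<1/2$, regular formulas are already unsatisfiable at a density smaller by a factor of order $K/\ln K$. For $p=1/2$, the algorithm comes asymptotically within a factor $2.3$ of $2^K\ln2$, even with balanced literals. The gain comes from the variables of low degree, and it is proportional to their share once that share exceeds $(\ln K)^2/K$.

Section I defines the models. Section II gives the construction and analyses the algorithm. Section III proves the matching bounds and compares them with regular and Poisson graphs. Section IV relates the construction to erasure codes and to the tree calculation.

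## I. The model

Variable $i$ has $r_i$ *copies*, where $\sum_i r_i=L=KM$. Of these, $r_{i,-}$ are negated and $r_{i,+}$ are not. We fix $0<p\le1/2$ and use either of two sign rules.

* *Biased:* each copy is negated independently with probability $p$.
* *Balanced:* the $r_{i,-}\in\{\lfloor pr_i\rfloor,\lceil pr_i\rceil\}$ are independent, with means $pr_i$. This is the $f$-balanced rule of [7] with $f=p$.

Each clause has $K$ *slots*, and the copies are matched to the slots uniformly at random. A variable may occur twice in a clause. For a finitely supported degree distribution, we take the degrees in its support, with frequencies converging to it. A variable is *light* if its degree is less than half the mean degree $L/N$.

All parameters are fixed as $N\to\infty$ with $M/N\to\alpha$, and w.h.p. means with probability tending to one. We write $o_K(1)$ for a term that vanishes as $K\to\infty$. The constants $c,C,K_0$ are positive and absolute.

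A *sequential algorithm* knows the numbers $r_{i,\pm}$, but the matching is initially hidden from it. It reveals the variables one at a time, by naming either a hidden variable or a hidden slot. It then learns the slots of all copies of that variable. It must fix the final value of each variable before it reveals $\sqrt N$ further variables. Its computing power is unrestricted. Given the history of such an algorithm, the hidden copies are uniformly matched to the hidden slots.

A clause is *alive* if none of its revealed literals is true. A *$j$-clause* is an alive clause with exactly $j$ hidden slots.

## II. K-SAT with harmonic degrees

**Theorem 1.** *Let $K\ge K_0$. In each case below there is a finitely supported degree distribution on which, under either sign rule, a linear time sequential algorithm finds a solution w.h.p.*

*(a) For $0<p\le1/2$ and $(\ln K)^2/K\le\varepsilon\le1$, the density is $\alpha\ge c\,\varepsilon p^{1-K}$, and all but at most a fraction $\varepsilon$ of the variables have the largest degree.*

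*(b) For $p=1/2$, the density is $\alpha\ge(3/\pi^2-o_K(1))2^K$.*

### A. Unit clause propagation

The algorithm works in rounds. A round begins with a *free step*, which picks a hidden copy uniformly and sets its variable to true. While a 1-clause exists, a *forced step* picks one, reveals the variable in its hidden slot, and sets that variable to satisfy the clause.

The first time in a round that a step creates a 0-clause, we *reverse* the values of all variables set in that round, and then continue with forced steps. This is the limited backtracking of Frieze and Suen [4]. We give up if a 0-clause is present at any time after the reversal in that round, or if a round reaches $\Lambda=(\ln N)^3$ steps. We finish when a round ends with no alive clause, and set the remaining variables arbitrarily. Each variable is reversed at most once, so the running time is linear.

In a forced step, the copy in the chosen slot is a uniform hidden copy. The other copies of its variable, and all the copies in a free step, are placed one by one in uniform hidden slots. We call these placements *hits*. Whether a hit is true or false is known before its slot is drawn. A hit is a *collision* if its clause has already been hit in the same round.

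**Lemma 1.** *In a round with at most one collision, no 0-clause is present after the reversal. A round without a collision has no reversal.*

*Proof.* Only the clauses alive at the start of the round matter, and each of them then has at least two hidden slots. The 0-clause that causes the reversal has therefore had two false hits. So it is the site of the collision, and the reversal satisfies it. Every clause chosen in an earlier forced step of the round has had a false hit in the round, so it too is satisfied after the reversal. Any other clause receives at most one hit in the whole round. It keeps a hidden slot unless a later forced step chooses and satisfies it. ∎

Let $\tau(r)$ be the limiting fraction of copies belonging to variables of degree $r$, and define

$$x(\theta)=\sum_r\tau(r)e^{-r\theta},\qquad y(\theta)=1-x(\theta).$$

**Proposition 1.** *Consider a finitely supported distribution with all degrees at least $D\ge3$. Suppose that, for some $B$ and some $0<h\le K-2$,*

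$$y(\theta)^h\,y'(\theta)\le Be^{-3\theta}\qquad\text{for all }\theta\ge0. \tag{1}$$

*Put $g=1-2p+1/D$ and $\kappa=g/(K-1-h)$. If*

$$\rho:=2(1-p)(K-1)\,p^{K-1}(1+\kappa)^{K-2}B<1, \tag{2}$$

*then the algorithm finds a solution w.h.p. under either sign rule.*

### B. Recursions for the clause numbers

We now prove Proposition 1. Implicit constants in this subsection may depend on everything except $N$.

Let $R$ be the largest degree and $L_t$ the number of hidden slots before step $t$. Let $m_t$ be the conditional mean, given the past, of the number of 1-clauses created by the hits of step $t$. Put $\rho_1=(1+\rho)/2$. For the analysis, we *interrupt* the algorithm before the first step with $m_t>\rho_1$ or $L_t<N^{1/5}$. We show first that it is unlikely to give up before an interruption, and then that an interruption is unlikely.

#### 1. A single round

In a forced step, the number of 1-clauses changes by at most $R$ and has drift at most $\rho_1-1<0$. A round starts with at most $R$ such clauses. By Azuma's inequality, it ends or reverses within $(\ln N)^2$ steps, except with probability $e^{-\Omega(\ln^2N)}$. A reversal then leaves $O(\ln^2N)$ 1-clauses, and the same inequality shows that they are cleared within $\Lambda/2$ steps, with no larger error. So w.h.p. no round reaches $\Lambda$ steps.

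A round begun with $\ell\ge N^{1/5}$ hidden slots has at most $R\Lambda$ hits. Each is a collision with conditional probability $O(\Lambda/\ell)$. The round thus has a collision with probability $O(\Lambda^2/\ell)$, and two collisions with probability $O(\Lambda^4/\ell^2)$. Different rounds begin with different $\ell$. Summing over $\ell$ and using Lemma 1, we find that w.h.p. the algorithm does not give up and reverses only $o(N)$ copies in total.

#### 2. When few slots are hidden

We introduce two numbers, initially $s=1$ and $\phi=0$. At a hit made when $\ell$ slots are hidden, we update them simultaneously by

$$s\to s-\frac s\ell,\qquad \phi\to\phi+\chi\,\frac s\ell. \tag{3}$$

Here $\chi=1$ if the hit is false when it is made, and $\chi=0$ otherwise.

The ratio $L_t/L$ is the telescoping product of $1-1/\ell$ over all slots revealed so far. The product $s$ omits one factor for each forced step. As $D\ge3$, each omitted factor is followed in the same step by at least two smaller factors that are not omitted. Hence $s\le(L_t/L)^{2/3}$ between steps.

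Let $Y$ count the pairs of hidden slots that share a clause. Revealing the last slot of a 1-clause does not change $Y$. A hit multiplies its conditional mean by $1-2/\ell\le(1-1/\ell)^2$. So $Y/s^2$ is a non-negative supermartingale. Fix $\gamma>0$. By the maximal inequality, with probability at least $1-\gamma$,

$$Y\le\gamma^{-1}K^2M\,(L_t/L)^{4/3}\qquad\text{for all }t. \tag{4}$$

A hit can create a 1-clause only by landing on one of these pairs, so $m_t\le 2RY/(L_t-R)$. Under (4) there is therefore a constant $\delta>0$ such that $m_t\le1/2\le\rho_1$ whenever $N^{1/5}\le L_t\le\delta L$.

Inequality (4) also gives $Y<1$ once $L_t\le2N^{1/5}$. A round reveals at most $R\Lambda$ slots, so before $L_t$ falls below $N^{1/5}$, some round ends with $Y=0$. No clause is then alive, and the algorithm has finished. It remains to exclude an interruption while $L_t\ge\delta L$.

#### 3. When many slots are hidden

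All estimates here hold w.h.p., uniformly while $L_t\ge\delta L$, up to and including the moment of any interruption. Define $\theta_t$ by $x(\theta_t)=L_t/L$.

Both kinds of step choose a hidden variable with probability proportional to its degree. The variables are thus revealed in the order of independent exponential clocks of rates $r_i$. Apply the Glivenko–Cantelli theorem to each of the finitely many types $(r_+,r_-)$. The number of hidden variables of a type is $e^{-r\theta_t}$ times its initial number, up to $o(N)$. In particular $t=L\int_0^{\theta_t}x\,d\theta+o(N)$, and so, for continuous $F$,

$$\sum_{t'<t}\frac{F(\theta_{t'})}{L_{t'}}=\int_0^{\theta_t}F(\theta)\,d\theta+o(1). \tag{5}$$

Since $s$ omits at most the factor $1-1/L_{t'}$ at step $t'$, taking $F=1$ gives

$$x\le s\le xe^{\theta}+o(1). \tag{6}$$

Up to $o(1)$, the next variable has mean degree $b=y'/x\ge D$, and the hidden variables of degree $r$ have $pr$ negated copies on average. A free step therefore has on average $b$ hits, of which $pb$ are false. A forced step has on average $b-1$ hits. Its mean number of false hits is

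$$\frac1{L_t}\sum_{i\text{ hidden}}2r_{i,+}r_{i,-}\le2p(1-p)\,b+o(1),$$

by Jensen's inequality within each degree. As $p\le2p(1-p)$, this bound covers free steps too.

For $j\ge2$, let $Z_j$ count the clauses with $j$ hidden slots all of whose hits were false when made. Put $Z_{K+1}=0$. These numbers change only at hits, and they obey the recursion

$$\mathbb E[\Delta Z_j\mid\text{past}]=\frac{-jZ_j+\chi\,(j+1)Z_{j+1}}{\ell}.$$

By (3), the numbers $M\binom Kjs^j\phi^{K-j}$ obey the same linear recursion up to $O(1/N)$, with the same initial values. The inequalities of Azuma and Gronwall give

$$Z_j=M\binom Kj s^j\phi^{K-j}+o(N).$$

Only $o(N)$ copies are reversed, so there are $Z_2+o(N)$ 2-clauses. A hit lands in one with probability $(K-1)s^2\phi^{K-2}/x+o(1)$. Using (6),

$$m_t\le2p(1-p)(K-1)\,\phi^{K-2}\,y'e^{2\theta}+o(1). \tag{7}$$

Let $w_t=\max\{0,\ \phi-p(1+\kappa)y\}$, evaluated before step $t$. By (1), (2) and (7),

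$$m_t\le\rho\,y^{K-2-h}e^{-\theta}+O(w_t)+o(1). \tag{8}$$

To bound $w_t$, consider $\psi=\phi-p(1-s)$, which changes by $(\chi-p)s/\ell$ at a hit. Its drift over a free step is $o(1/N)$. Up to the same error, its drift over a forced step is at most

$$\big[2p(1-p)b-p(b-1)\big]\frac s{L_t}\le\frac{pg\,bs}{L_t}\le\frac{pg\,y'e^\theta}{L_t}.$$

Charge each forced step to the creation of the 1-clause it uses. That creation lies in the same round, during which $\theta$ and $L_t/L$ change by $o(1)$. Reversals create only $o(N)$ 1-clauses in total. Applying Azuma's inequality to $\psi$ and to the weighted number of 1-clauses created by hits, we obtain

$$\psi\le pg\sum_{t'<t}m_{t'}\frac{y'(\theta_{t'})e^{\theta_{t'}}}{L_{t'}}+o(1).$$

Insert (8) and use (5). Since $\rho<1$ and $g\int_0^\theta y^{K-2-h}y'=\kappa y^{K-1-h}\le\kappa y$, this becomes

$$\psi\le p\kappa y+O\Big(\frac1N\sum_{t'<t}w_{t'}\Big)+o(1).$$

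By (6), $\phi\le\psi+py$. Hence $w_t\le O(N^{-1}\sum_{t'<t}w_{t'})+o(1)$, and Gronwall's inequality gives $w_t=o(1)$. Then (8) gives $m_t\le\rho+o(1)<\rho_1$.

The algorithm thus finishes with probability at least $1-\gamma-o(1)$. Since $\gamma$ was arbitrary, Proposition 1 follows. ∎

### C. The harmonic distribution

Take integers $D\ge3$ and $J\ge\ln K$, and a number $1\le A\le2$. We use the degrees $D,2D,\dots,JD$, with

$$\tau(jD)=\frac A{hj}\quad(1\le j<J),\qquad \tau(JD)=1-\sum_{j<J}\frac A{hj}.$$

In both applications below, $\tau(JD)\ge1/2$ for large $K$. There are asymptotically $L\tau(jD)/(jD)$ variables of degree $jD$. Summing over $j$ gives

$$\alpha\ge\frac{D}{\pi^2AK/(6h)+K/J}. \tag{9}$$

**Lemma 2.** *For large $K$, this distribution satisfies (1) with $B=D\Gamma/h$, where $\Gamma=A+eJ^{1-A}(1+\ln K)^A$.*

*Proof.* Put

$$z=e^{-D\theta},\qquad \lambda=\sum_{j=1}^{J-1}\frac{z^j}j,\qquad G=\sum_{j=0}^{J-1}z^j,\qquad v=h\,\tau(JD)z^J.$$

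The power series of $e^\lambda$ has non-negative coefficients, and it agrees with that of $1/(1-z)$ through order $J-1$. So $e^\lambda\ge G\ge1$, and

$$y^h\le e^{-hx}=e^{-A\lambda-v}\le G^{-A}e^{-v}.$$

Also $hy'\le D(AzG+Jv)$. Multiplying, we get

$$\frac hD\,y^hy'\le Az+JG^{-A}ve^{-v}.$$

Write $z=e^{-u/J}$. Then $G\ge J(1-e^{-u})/u\ge J/(1+u)$ and $ve^{-v}\le\min\{1,Ke^{-u}\}$. The last term is therefore at most

$$z\,J^{1-A}\,(1+u)^Ae^{u/J}\min\{1,Ke^{-u}\}.$$

The factor after $zJ^{1-A}$ increases up to $u=\ln K$ and decreases afterwards. As $J\ge\ln K$, its maximum is at most $e(1+\ln K)^A$. Finally, $z\le e^{-3\theta}$. ∎

*Proof of Theorem 1.* For (a), take $h=(K-2)/2$, $A=2$ and $J=\lceil\varepsilon K/20\rceil$. Since $J\ge(\ln K)^2/20$, the number $\Gamma$ is bounded by an absolute constant. Since $\kappa\le8/(3K)$, so is $(1+\kappa)^{K-2}$. Condition (2) therefore holds for $D=\lfloor c_0p^{1-K}\rfloor$, with $c_0$ small and absolute, and $D\ge3$ for large $K$. By (9), $\alpha\ge D/(7+20/\varepsilon)\ge\varepsilon D/27$. The ratio of the number of variables of degree below $JD$ to the number of degree $JD$ is at most $2J\cdot\pi^2A/(6h)$, which is less than $\varepsilon$ for large $K$.

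For (b), take $h=K-2$, $A=1+(\ln K)^{-1/2}$ and $J=\lceil K\ln K\rceil$. Then $\Gamma=1+o_K(1)$ and $\kappa=1/D$. For $D$ of order $2^K$ we have $\rho=(1+o_K(1))2^{1-K}D$. We may thus take $D=(1-o_K(1))2^{K-1}$, and (9) gives $\alpha\ge(6/\pi^2-o_K(1))D$. ∎

## III. K-SAT with arbitrary degrees

In this section we let $K\ge K_0$, $0<p\le1/2$ and $0\le\varepsilon\le1$. We allow either sign rule, and any degree sequences with $M/N\to\alpha$, largest degree $o(N)$, and at most $\varepsilon N$ light variables.

**Theorem 2.** *Under these assumptions, the formula is unsatisfiable w.h.p. if $\alpha\ge C\beta p^{1-K}$, where*

$$\beta=\min\Big\{1,\ \varepsilon+\frac{\ln K}{(1-2p)K}\Big\},$$

*and $\beta=1$ for $p=1/2$.*

**Theorem 3.** *Under the same assumptions, every sequential algorithm fails w.h.p. if $\alpha\ge C(\varepsilon+\ln K/K)\,p^{1-K}$.*

Both proofs use two facts. The first is that w.h.p.

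$$\sum_i|r_{i,-}-pr_i|\le N+2\sqrt{pLN}\le p^2M. \tag{10}$$

For balanced signs the sum is at most $N$. For biased signs it has mean at most $\sqrt{pLN}$ and variance at most $L$. The second inequality holds because $\alpha\ge p^{1-K}/K$ and $K$ is large. We fix signs that satisfy (10).

The second fact is that slots may be treated as independent at polynomial cost. Colour the copies with at most three colours. The induced colouring of the slots has the law of an independent colouring with the same frequencies, conditioned on the exact colour counts. These counts are the most likely ones, so they have probability at least $(L+1)^{-2}$. The probability of any event is therefore at most $(L+1)^2$ times its probability for independent slots.

### A. Satisfiability

We prove Theorem 2. Describe an assignment by its set $S$ of false variables. Let $S$ hold $\xi L$ copies, let $\eta L$ of all the copies be false literals, and put $\zeta=K(1-2p)\xi/p$. By (10),

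$$\eta\ge p+(1-2p)\xi-\frac{p^2}K\ge p\Big(1+\frac{\zeta-1/2}{K}\Big).$$

With Bernoulli's inequality this gives

$$\eta\ge p/2,\qquad \eta^K\ge p^K(1+\zeta)/2. \tag{11}$$

There are only polynomially many pairs $(\xi,\eta)$, so we fix one.

Put $w=12p(1+\zeta)$. A set $T$ holding at most $\xi L$ copies contains at most $2\xi N$ variables that are not light. Summing over all such sets,

$$\sum_Tw^{|T|}\le\min\Big\{(1+w)^N,\ K^{2\xi N}(1+w)^{\varepsilon N}\Big(1+\frac wK\Big)^N\Big\}\le e^{14p(1+\zeta)\beta N}. \tag{12}$$

#### 1. When $p\ge1/4$

An assignment is a solution with probability at most $e^{-M\eta^K+o(N)}$. Here $w\ge1$, so (12) bounds the number of assignments. The expected number of solutions with the given $(\xi,\eta)$ is therefore at most

$$\exp\big\{14p(1+\zeta)\beta N-M\eta^K/4+o(N)\big\}. \tag{13}$$

By (11), this is exponentially small when $\alpha\ge120\beta p^{1-K}$.

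#### 2. When $p<1/4$

We count only locally extremal solutions, following [11, 12]. A satisfiable formula has a solution whose set $S$ is minimal under inclusion. For each $i\in S$, there is then a clause whose true literals are all negated copies of $i$.

The expected number of variables that occur twice in a clause is $O(\max_ir_i)=o(N)$. So w.h.p. there are at most $N_1$ of them, for some deterministic $N_1=o(N)$. Remove them from $S$ to obtain $T$. For each $i\in T$ we can mark a negated copy that is the only true literal of its clause. We count the triples consisting of a solution $S$, a subset $T$ with $|S\setminus T|\le N_1$, and such a marking.

Fix a candidate triple and condition on the slots of the marked copies, which must lie in distinct clauses. Among the other copies, the fraction of false ones is $\eta'=\eta L/(L-|T|)$. Since $\alpha$ is large, $(\eta')^{K-1}\le2\eta^{K-1}$ and $M-|T|\ge M/2$. Passing to independent slots, the triple is valid with probability at most

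$$(2\eta^{K-1})^{|T|}\,e^{-M\eta^K/2+o(N)}.$$

There are $\prod_{i\in T}r_{i,-}$ markings. By (10) and $p<1/4$,

$$\sum_{i\in T}r_{i,-}\le p\xi L+p^2M\le2p^2(1+\zeta)M.$$

Put $\mu=\eta^K/(8p^2(1+\zeta))$. The inequality $r\le e^{\mu r}/(e\mu)$ gives

$$\prod_{i\in T}r_{i,-}\le(e\mu)^{-|T|}\,e^{M\eta^K/4}.$$

By (11), $2\eta^{K-1}/(e\mu)=16p^2(1+\zeta)/(e\eta)\le w$. Each $T$ extends to only $e^{o(N)}$ sets $S$. Hence, by (12), the expected number of valid triples is again at most (13). This proves Theorem 2. ∎

### B. Sequential algorithms

We prove Theorem 3. For $p<1/4$ it follows from Theorem 2, on enlarging $C$. Assume $p\ge1/4$, and put $\xi_0=4\ln K/K$.

Consider any partial assignment whose unassigned variables hold $\xi L$ copies, with $\xi_0\le\xi\le2\xi_0$. Regard these variables as hidden, and set

$$f=p(1-\xi)-\frac{p^2}K,\qquad \eta=p-\frac{p^2}{K\xi}.$$

By (10), at least $fL$ of the assigned copies are false. Likewise, every completion makes at least a fraction $\eta$ of the hidden copies false. Note that $p(1-1/K)\le f+\xi\eta\le p$ and $p/2\le\eta\le1/2$.

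Give each $j$-clause with $j\ge\log_2K$ the weight $\eta^j\le1/K$, and give all other clauses weight zero. Let $W$ be the total weight. For independent slots, the clause weights are independent, each with mean at least

$$\sum_{j\ge\log_2K}\binom Kj(\xi\eta)^jf^{K-j}\ge\tfrac12(f+\xi\eta)^K\ge\frac{p^K}8.$$

The first inequality holds because the binomial distribution with parameters $K$ and $\xi\eta/(f+\xi\eta)$ has mean at least $2\ln K\ge1+\log_2K$. The Chernoff bound now gives

$$\mathbb P\big(W<Mp^K/16\big)\le e^{-KMp^K/64+o(N)}.$$

We have $K\alpha p^K\ge(C/4)\ln K$, so we can take a union bound over all $3^N$ partial assignments. Thus w.h.p. $W\ge Mp^K/16$ for every partial assignment with $\xi\in[\xi_0,2\xi_0]$.

Pause the algorithm when the hidden fraction $\xi$ of the slots first falls to $2\xi_0$ or below. The largest degree is $o(N)$, so $\xi\ge\xi_0$. At most $(\varepsilon+4\xi_0)N$ variables are hidden, and only $O(\sqrt N)$ revealed variables have values that may still change.

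The history determines $W$ for every choice of values of the revealed variables. Condition on a history in which all these totals are at least $Mp^K/16$. The hidden matching is still uniform. Each possible output therefore satisfies the formula with probability at most $e^{-Mp^K/16+o(N)}$. The probability that some possible output is a solution is at most

$$2^{(\varepsilon+16\ln K/K)N}\,e^{-Mp^K/16+o(N)},$$

which tends to zero when $C$ is large. This proves Theorem 3. ∎

### C. Comparison with regular and Poisson graphs

A regular graph has no light variables. In the Poisson model, the largest degree is $O(\ln N)$ and the light fraction is at most $e^{-K\alpha/8}+o(1)$, w.h.p. This fraction is below $1/K$ at the densities in question. So Theorems 2 and 3 apply to all the ensembles of [7], for large $K$, with $\varepsilon=1/K$.

At $p=1/2$, the first inequality of (10) shows that every assignment has $\eta^K\ge(1-o_K(1))2^{-K}$. The first moment then gives the familiar upper bound $(\ln2+o_K(1))2^K$ for every degree sequence considered here. Table I collects the results.

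**Table I.** Largest attainable clause density for large $K$, under either sign rule. In the middle row, $(\ln K)^2/K\le\varepsilon\le1$.

| Degrees | Satisfiable, fixed $p<1/2$ | Solved sequentially, $p=1/2$ |
|---|---|---|
| Regular or Poisson | $O(p^{1-K}\ln K/K)$ | $O(2^K\ln K/K)$ |
| Best with light fraction at most $\varepsilon$ | $\Theta(\varepsilon p^{1-K})$ | $\Theta(\varepsilon2^K)$ |
| Best overall | $\Theta(p^{1-K})$ | between $0.303\cdot2^K$ and $0.694\cdot2^K$ |

Regular degrees are far from optimal even among nearly regular distributions. Take $\varepsilon=K^{-1/2}$ in Theorem 1. All but a vanishing fraction of the variables then have the same degree. Yet, for fixed $p<1/2$, the formula is solved in linear time at a density that exceeds the regular threshold by a factor of order at least $\sqrt K/\ln K$.

## IV. Connection with erasure codes and the tree calculation

The harmonic law is borrowed from the erasure codes of Luby, Mitzenmacher, Shokrollahi and Spielman [13], where it keeps a peeling decoder close to criticality. It has a similar role here. At $p=1/2$ and for large degrees, the bound (7) is essentially $2^{1-K}(y^{K-1})'$. Since $y^{K-1}$ rises from $0$ to $1$, the area under this curve does not depend on the distribution. Regular degrees concentrate it in a peak reached when a fraction of order $1/K$ of the variables remains. Harmonic degrees spread it over a constant fraction of the variables.

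Bias adds a difficulty. A forced step can falsify nearly twice as many literals as a free step, and this excess is raised to the power $K-2$. The choice $h=(K-2)/2$ keeps the relative excess at order $1/K$.

Spatial coupling is another idea from coding theory that raises algorithmic thresholds in $K$-SAT [14, 15]. It places the variables along a chain and restricts which of them may share a clause. Our formulas have no such geometry, since they are uniformly random given their literal degrees.

At $p=1/2$, the authors of [7] relate their tree recursion to the simplified survey propagation equation of [16], whose first non-trivial fixed point appears at a density of order $2^K\ln K/K$. Theorem 1 shows that this scale does not limit efficient algorithms once the degrees may vary.

In conclusion, for large $K$ the best density over all degree distributions has order $p^{1-K}$, both for the existence of solutions and for finding them in linear time. Our results do not cover the values $K=3,4$ simulated in [7]. They do not order the regular and Poisson thresholds, and they give no new algorithm for the uniform model. At $p=1/2$, the best constant attainable in polynomial time lies between $3/\pi^2$ and $\ln2$, and its value remains open.

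## References

[1] A. Coja-Oghlan and K. Panagiotou, *The asymptotic k-SAT threshold*, Adv. Math. **288**, 985 (2016).

[2] J. Ding, A. Sly and N. Sun, *Proof of the satisfiability conjecture for large k*, Ann. of Math. **196**, 1 (2022).

[3] M.-T. Chao and J. Franco, *Probabilistic analysis of a generalization of the unit-clause literal selection heuristics for the k satisfiability problem*, Inform. Sci. **51**, 289 (1990).

[4] A. Frieze and S. Suen, *Analysis of two simple heuristics on a random instance of k-SAT*, J. Algorithms **20**, 312 (1996).

[5] A. Coja-Oghlan, *A better algorithm for random k-SAT*, SIAM J. Comput. **39**, 2823 (2010).

[6] G. Bresler and B. Huang, *The algorithmic phase transition of random k-SAT for low degree polynomials*, FOCS 2021, arXiv:2106.02129.

[7] Sumedha, S. Krishnamurthy and S. Sahoo, *Balanced K-SAT and biased random K-SAT on trees*, arXiv:1212.1942.

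[8] C. Cooper, A. Frieze and G. B. Sorkin, *Random 2-SAT with prescribed literal degrees*, Algorithmica **48**, 249 (2007).

[9] J. Larsson and K. Markström, *Biased random k-SAT*, arXiv:1906.05127.

[10] T. Friedrich, A. Krohmer, R. Rothenberger, T. Sauerwald and A. M. Sutton, *Bounds on the satisfiability threshold for power law distributed random SAT*, arXiv:1706.08431.

[11] O. Dubois and Y. Boufkhad, *A general upper bound for the satisfiability threshold of random r-SAT formulae*, J. Algorithms **24**, 395 (1997).

[12] L. Kirousis, E. Kranakis, D. Krizanc and Y. Stamatiou, *Approximating the unsatisfiability threshold of random formulas*, Random Struct. Algorithms **12**, 253 (1998).

[13] M. Luby, M. Mitzenmacher, M. A. Shokrollahi and D. Spielman, *Efficient erasure correcting codes*, IEEE Trans. Inf. Theory **47**, 569 (2001).

[14] S. H. Hassani, N. Macris and R. Urbanke, *Threshold saturation in spatially coupled constraint satisfaction problems*, J. Stat. Phys. **150**, 807 (2013).

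[15] D. Achlioptas, S. H. Hassani, N. Macris and R. Urbanke, *Bounds for random constraint satisfaction problems via spatial coupling*, SODA 2016.

[16] S. Mertens, M. Mézard and R. Zecchina, *Threshold values of random K-SAT from the cavity method*, Random Struct. Algorithms **28**, 340 (2006).
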